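\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{\bf Sharp detection boundary in sparse regression with correlated design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing whether a sparse vector of regression coefficients is zero. Ingster, Tsybakov and Verzelen found the exact detection boundary for highly sparse alternatives when the covariates are independent and Gaussian. We find it for every Gaussian design whose covariance matrix $\Sigma$ has eigenvalues bounded away from zero and infinity. No incoherence, sparsity or decay of $\Sigma$ is assumed, and the support and the signs of the signal are arbitrary. The boundary is an explicit function of the smallest eigenvalues of the principal submatrices of $\Sigma$ of bounded size. One test attains it without knowledge of $\Sigma$, of the noise variance or of the sparsity. For an autoregressive design with parameter $\rho$, the boundary equals that of the independent design if and only if $|\rho|\le1/2$. We also treat separation in the prediction norm and fixed designs.
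\end{abstract}

\section{Introduction}

Suppose that we observe $(X,Y)$ from the linear model
\begin{equation}\label{model}
Y_i=\sum_{j=1}^p\theta_jX_{ij}+\sigma\xi_i,\qquad i=1,\dots,n.
\end{equation}
The rows of $X=(X_{ij})$ are i.i.d. $\CN(0,\Sigma)$, and the $\xi_i$ are i.i.d. $\CN(0,1)$ and independent of $X$. We wish to test $\theta=0$ against the alternative that $\theta/\sigma$ lies in
$$
\Theta_k(r)=\{\theta\in\R^p:\ \|\theta\|_0\le k,\ \|\theta\|\ge r\},
$$
where $\|\theta\|_0$ is the number of nonzero coordinates. Throughout, $n,p\to\infty$ and $k=\lfloor p^{1-\beta}\rfloor$ for a fixed $\beta\in(1/2,1)$.

For $\Sigma=I$, Ingster, Tsybakov and Verzelen \cite{ITV} proved that the minimax error drops from one to zero at
\begin{equation}\label{itv}
r=\varphi(\beta)\sqrt{\frac{k\log p}{n}},\qquad
\varphi(\beta)=\begin{cases}\sqrt{2\beta-1},&1/2<\beta\le3/4,\\ \sqrt2(1-\sqrt{1-\beta}),&3/4<\beta<1.\end{cases}
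\end{equation}
This holds for $k\log p=o(\sqrt n)$ if $\sigma$ is known, and for $k\log p=o(n)$ if it is not. The function $\varphi$ comes from the Gaussian sequence model \cite{I97,DJ}. We ask what replaces (\ref{itv}) when the covariates are correlated, so that the effects of different coefficients can cancel.

Our answer involves two quantities. The first describes $k$ signals among $N$ independent coordinates:
\begin{equation}\label{Psi}
\Psi(N,k)=\begin{cases}0,&N\le k^2,\\ \log(N/k^2),&k^2\le N\le k^4,\\ 2(\sqrt{\log N}-\sqrt{\log k})^2,&N\ge k^4.\end{cases}
\end{equation}
In particular $\Psi(p,k)\sim\varphi^2(\beta)\log p$. The second describes the design. With $\Sigma_A$ the principal submatrix indexed by $A$, put
\begin{equation}\label{mu}
\mu_N=\min_{A_1,\dots,A_N}\ \max_{i\le N}\ |A_i|\,\lambda_{\min}(\Sigma_{A_i}),
\end{equation}
where $A_1,\dots,A_N$ range over disjoint nonempty subsets of $\{1,\dots,p\}$. We prove that, whenever the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$, the sharp detection boundary is
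\begin{equation}\label{rstar}
r^*=\sqrt{\frac{k\Lambda}{n}},\qquad \Lambda=\max_{1\le N\le p}\frac{\Psi(N,k)}{\mu_N}.
\end{equation}
The ranges of $(n,p)$ are the same as in \cite{ITV}, and $\Sigma=I$ gives back (\ref{itv}). The test that attains (\ref{rstar}) uses only the data.

The formula says that the hardest signals consist of many small groups of coefficients which partly cancel within each group. A group $A$ uses $|A|$ of the $k$ available coordinates, and its energy is damped by the factor $\lambda_{\min}(\Sigma_A)$. The number $N$ counts the places where such groups can hide. For $\Sigma_{jl}=\rho^{|j-l|}$ we obtain
$$
r^*\sim\varphi(\beta)\sqrt{\frac{k\log p}{n\min\{1,2(1-|\rho|)\}}}.
$$
For inhomogeneous designs, even the dependence on $\beta$ can differ from (\ref{itv}).

The closest earlier results with exact constants are those of Hall and Jin \cite{HJ} and of Arias-Castro, Cand\`es and Plan \cite{ACP}. The first paper treats correlated noise with polynomial off-diagonal decay, and signals placed at random. The second recovers the curve $\varphi$ for designs in which each column has at most $p^{o(1)}$ correlations above a polynomially small level. Where strong correlations are allowed, its upper bounds also concern random signals. A random sparse support contains few strongly correlated pairs, so the cancellation behind (\ref{rstar}) does not arise in these works.

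For general covariance matrices, minimax separation distances are known up to constant or logarithmic factors; see Verzelen \cite{V12} and Carpentier and Verzelen \cite{CV}. The latter work uses the same class of matrices as we do. Rates in the sequence model with correlated or heteroscedastic noise are given in \cite{KG,WYT,CMS}. For orthogonal and isotropic designs, later work provides non-asymptotic rates \cite{CCCTW}, error exponents \cite{MS} and thresholds at high signal-to-noise ratio \cite{RXZ}. To our knowledge, the exact minimax constant was not known even for the autoregressive design.

The main step of our proof is a deterministic decomposition of an arbitrary sparse vector (Lemma \ref{decomp}). One part consists of clusters of bounded size that hardly interact. The other part belongs to a family of only $p^{\varepsilon k}$ vectors, with $\varepsilon$ as small as we like. We use Higher Criticism \cite{DJ} on the first part and a scan on the second. The idea of countering cancellation by examining small connected subgraphs of a thresholded Gram matrix is taken from graphlet screening \cite{JZZ}, a method of variable selection. The construction of the small family is inspired by the container method in combinatorics \cite{KW}. The lower bound is a reduction to independent covariates, based on a theorem of Bourgain and Tzafriri \cite{BT}.

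We do not consider $\beta\le1/2$ or non-Gaussian random designs. In those settings \cite{ITV} gives rates and lower bounds, but no sharp boundary.

\medskip
We write $(u,v)$ and $\|u\|$ for the Euclidean product and norm, $(u,v)_\Sigma=u^\top\Sigma v$ and $\|u\|_\Sigma^2=(u,u)_\Sigma$. For matrices, $\|\cdot\|$ is the operator norm. The vector $u_A$ equals $u$ on $A$ and vanishes elsewhere. The law of the data is $P_{\theta,\sigma}$, and $\Phi$ is the standard normal distribution function. The letter $c$ denotes positive constants that do not depend on $n$, $p$ or $\theta$. Inequalities in asymptotic arguments are meant for large $n$ and $p$.

\section{Detection problem}

For a test $\psi=\psi(X,Y)\in[0,1]$ and a set $\Theta\subset\R^p$, the two errors under unknown variance are
$$
\alpha_1(\psi)=\sup_{\sigma>0}E_{0,\sigma}\psi,\qquad
\alpha_2(\psi,\Theta)=\sup_{\sigma>0,\ \theta\in\Theta}E_{\sigma\theta,\sigma}(1-\psi).
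$$
The minimax total errors under unknown and known variance are
$$
\gamma^{un}(\Theta)=\inf_\psi\{\alpha_1(\psi)+\alpha_2(\psi,\Theta)\},\qquad
\gamma(\Theta)=\inf_\psi\Big\{E_{0,1}\psi+\sup_{\theta\in\Theta}E_{\theta,1}(1-\psi)\Big\}.
$$
The tests in these infima may depend on $\Sigma$, and $\gamma\le\gamma^{un}\le1$. We call $r^*$ a \emph{sharp boundary} if the minimax error over $\Theta_k(r)$ tends to $1$ when $\limsup r/r^*<1$ and to $0$ when $\liminf r/r^*>1$.

\section{Assumptions on $X$}

The matrix $\Sigma$ may vary arbitrarily with $p$, subject to the following condition.

\smallskip\noindent
{\bf A.} {\it For a fixed $K\ge1$, all eigenvalues of $\Sigma$ lie in $[K^{-1},K]$.}

\smallskip\noindent
A second condition is needed only for a statement about computation.

\smallskip\noindent
{\bf B.} $\displaystyle\lim_{\varepsilon\to0}\ \limsup_{p\to\infty}\ \max_j\sum_{l\ne j}|\Sigma_{jl}|\one\{|\Sigma_{jl}|\le\varepsilon\}=0.$

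\smallskip\noindent
It holds for matrices with boundedly many nonzero entries per row, and for stationary designs with summable correlations.

The function $\Psi$ is nondecreasing in $N$, nonincreasing in $k$, and at most $2\log N$. Hence {\bf A} implies
\begin{equation}\label{basic}
K^{-1}\le\mu_N\le K,\qquad K^{-1}\varphi^2(\beta)\log p\le K^{-1}\Psi(p,k)\le\Lambda\le2K\log p.
\end{equation}
In particular, only sets of size at most $K^2$ matter in (\ref{mu}). As a function of $(\log N,\log k)$, $\Psi$ is continuous and homogeneous of degree one. Therefore, changing $N,k\le p$ by bounded factors changes $\Psi(N,k)$ by $o(\log p)$.

\section{Main results}

\subsection{Lower bounds}

\begin{theorem}\label{TL}
Assume {\bf A}. If $r\to0$ and $\limsup r/r^*<1$, then $\gamma^{un}(\Theta_k(r))\to1$. If in addition $nr^4\to0$, then $\gamma(\Theta_k(r))\to1$.
\end{theorem}

\subsection{Upper bounds}\label{tests}

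Suppose that $k\log p=o(n)$. We set aside $n_0=\lceil\sqrt{n\log p}\,\rceil=o(n)$ rows of $X$ and let $\hat\Sigma$ be their empirical second moment matrix. In the definition and the analysis of the tests, $(X,Y)$ denotes the remaining observations and $n$ their number. This convention changes $r^*$ by a factor $1+o(1)$.

Put $\ell=\lceil\log\log p\rceil$ and $\GG=(\ell^{-1}\mathbb Z)^p$. Let $\Gamma$ be the graph on $\{1,\dots,p\}$ in which $j\ne l$ are adjacent when $|\hat\Sigma_{jl}|>1/\ell$. Connectedness and components of a set refer to the subgraph of $\Gamma$ that it induces. We combine two tests, both built from the statistics
$$
y(u)=\frac{\sqrt n\,|(Xu,Y)|}{\|Xu\|\,\|Y\|},\qquad u\ne0.
$$
Under the null hypothesis, given either $X$ or $Y$, the variable $y(u)$ has the law of $\sqrt n|\omega_1|$, where $\omega$ is uniform on the unit sphere of $\R^n$. The even moments of $\sqrt n\,\omega_1$ are at most those of $\CN(0,1)$, so
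\begin{equation}\label{tail}
\pi(t):=P(\sqrt n|\omega_1|>t)\le2e^{-t^2/2}.
\end{equation}

\paragraph{Higher Criticism over clusters.}
Let $\CU$ be the set of nonzero $u\in\GG$ with connected support, $\|u\|_0\le\ell$ and $\|u\|_\infty\le\ell$. Define
$$
\kappa(u)=\|u\|_0\frac{u^\top\Sigma u}{\|u\|^2},\qquad
\hat\kappa(u)=\|u\|_0\frac{u^\top\hat\Sigma u}{\|u\|^2},\qquad
\CU_\mu=\{u\in\CU:\hat\kappa(u)\le\mu\}.
$$
The test $\psi^{HC}$ rejects if
$$
HC(\mu,t):=\frac{\#\{u\in\CU_\mu:y(u)>t\}-|\CU_\mu|\pi(t)}{\sqrt{|\CU_\mu|\pi(t)}}>H:=e^{\sqrt{\log p}}
$$
for some level $\mu\in\{1/\ell,2/\ell,\dots,\ell\}$ with $\CU_\mu\neq\emptyset$ and some integer $1\le t\le3\sqrt{\log p}$.

\paragraph{A restricted scan.}
Let $G=X^\top X/n$, and fix integers $k',m\in[1,p]$. For a set $V$, let $\GG(V)$ consist of the $v\in\GG$ supported in $V$ with $\|v\|^2\le k'$. Let $B(V,v)$ be the union of $V$ and the indices of the $\min(\ell k',p)$ largest values $|(Gv)_j|$, with ties broken by index. Call $V'$ a \emph{successor} of $V$ if $|V'|\le k'$ and, for some $v\in\GG(V)$, all but at most $k'/m^2$ components of $V'$ meet $B(V,v)$.

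Let $\CV_{k',m}$ be the union of the sets $\GG(V)\setminus\{0\}$ over all $V$ that can be reached from $\emptyset$ by passing to a successor at most $2m$ times. The test $\psi^{sc}$ rejects if
$$
y(v)^2>2\log\big(p^3|\CV_{k',m}|\big)\quad\text{for some }k',m\text{ and some }v\in\CV_{k',m}.
$$

Finally, put $\psi^*=\max(\psi^{HC},\psi^{sc})$. This test does not involve $\Sigma$, $K$, $\sigma$ or $k$.

\begin{theorem}\label{TU}
Assume {\bf A} and $k\log p=o(n)$.

(i) We have $\alpha_1(\psi^*)\to0$.

(ii) If $\liminf r/r^*>1$, then $\alpha_2(\psi^*,\Theta_k(r))\to0$.
\end{theorem}

Together with (\ref{basic}), the two theorems give our main conclusion.

\begin{corollary}
Under {\bf A}, the radius $r^*$ in (\ref{rstar}) is the sharp boundary for unknown variance when $k\log p=o(n)$, and for known variance when $k\log p=o(\sqrt n)$.
\end{corollary}

When $\sigma=1$ is known, $\|Y\|^2\sim(1+\|\theta\|_\Sigma^2)\chi^2_n$, so the $\chi^2$ test succeeds if $nr^4\to\infty$. For arbitrary $(n,p)$ the boundary under known variance is thus of order $r^*\wedge n^{-1/4}$, as in \cite{ITV}.

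To see the purpose of the scan, take $\Sigma=I-vv^\top/2$, where $v$ has $k$ entries equal to $k^{-1/2}$ and all others zero. The boundary is still (\ref{itv}), and with high probability $\Gamma$ has no edges. Yet for $\theta$ parallel to $v$, the covariances between the covariates and the response are only $\theta/2$. The scan deals with such accumulations of small correlations. It is not a polynomial time procedure, but under {\bf B} it can be dropped.

\begin{proposition}\label{poly}
Under {\bf A} and {\bf B}, Theorem \ref{TU} holds with $\psi^{HC}$ in place of $\psi^*$. With probability tending to one, $\psi^{HC}$ is computed in $O(np^2)$ operations.
\end{proposition}

\subsection{Prediction norm and fixed design}

If separation is measured by the explained variance $\|\theta\|^2_\Sigma$, the correlations have no effect on the boundary.

\begin{theorem}\label{pred}
Theorems \ref{TL} and \ref{TU} remain true when $\Theta_k(r)$ is replaced by $\{\theta:\|\theta\|_0\le k,\ \|\theta\|_\Sigma\ge r\}$ and $r^*$ by $\varphi(\beta)\sqrt{k\log(p)/n}$.
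\end{theorem}

\begin{corollary}\label{fixed}
Let $X$ be deterministic, let $\Sigma=X^\top X/n$ satisfy {\bf A}, and let $\sigma=1$ be known. Then $r^*$ is the sharp boundary. For one observation from $\CN(\theta,\Sigma^{-1})$, with known $\Sigma$ satisfying {\bf A}, the sharp boundary is $\sqrt{k\Lambda}$.
\end{corollary}

\subsection{Examples}\label{examples}

\paragraph{Designs with the classical boundary.} Let $\Sigma$ satisfy {\bf A} and have unit diagonal. If $\lambda_{\min}(\Sigma)\ge1/2$, then $\mu_N=1$ for all $N$, and the boundary is (\ref{itv}). The same holds for large $p$ if $\max_{j\ne l}|\Sigma_{jl}|\to0$, however slowly.

\paragraph{Stationary designs.} Let $\Sigma$ be the $p\times p$ section of a fixed Toeplitz matrix satisfying {\bf A}. Put $\mu_\infty=\inf_A|A|\lambda_{\min}(\Sigma_A)$, over finite nonempty $A\subset\mathbb Z$. Then $\mu_N\ge\mu_\infty$, and each fixed $A$ has at least $cp$ disjoint translates in $\{1,\dots,p\}$. Hence $\Lambda\sim\varphi^2(\beta)\log(p)/\mu_\infty$. For $\Sigma_{jl}=\rho^{|j-l|}$ we show in Section \ref{AR} that $\mu_\infty=\min\{1,2(1-|\rho|)\}$.

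\paragraph{An inhomogeneous design.} Let $\Sigma$ be the identity except for $\lfloor p^\alpha\rfloor$ disjoint pairs with correlation $\rho\in(1/2,1)$, where $2(1-\beta)<\alpha<1$. Then $\mu_N=2(1-\rho)$ for $N\le p^\alpha$, and $\mu_N=1$ otherwise. Therefore
$$
\frac{\Lambda}{\log p}\to\max\Big\{\varphi^2(\beta),\ \frac{\alpha}{2(1-\rho)}\,\varphi^2\Big(1-\frac{1-\beta}{\alpha}\Big)\Big\}.
$$
A vanishing fraction of the covariates can thus determine the boundary.

\section{Proofs of the lower bounds}

\subsection{Independent covariates}

For $\zeta\in\R^N$ with $\|\zeta\|<1$, let $Q_\zeta$ be the law of $n$ i.i.d. centered Gaussian pairs $(\tilde X^{(i)},Y_i)$ with $\Cov(\tilde X^{(i)})=I_N$, $\Var(Y_i)=1$ and $\Cov(\tilde X^{(i)},Y_i)=\zeta$. The next lemma is essentially the lower bound of \cite{ITV} for unknown variance. We prove it in the form that we need.

\begin{lemma}\label{iso}
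Let $N\le p$, $h\to\infty$, $b>0$, $hb^2\to0$ and $nb^2\le\Psi(N,h)-c\log p$. Let $\bar Q$ be the average of $Q_{b\one_S}$ over all $S\subset\{1,\dots,N\}$ of size $h$. Then the total variation distance between $\bar Q$ and $Q_0$ tends to zero.
\end{lemma}

\begin{proof}
Under all these laws $Y\sim\CN(0,I_n)$. Put $x=b\|Y\|$. Since $nb^2\le2\log p$, we have $x^2\le\Psi(N,h)-(c/2)\log p$ with probability tending to one. We condition on such a $Y$.

Let $\tilde X_j\in\R^n$ be the $j$th column of the design. For a set $A$ of size $a\le h$, let $L_A$ be the conditional likelihood ratio of $Q_{b\one_A}$ to $Q_0$. It is the ratio of the densities of $\CN(\rho Y,(1-\rho^2)I_n)$ and $\CN(0,I_n)$ at $W_A=a^{-1/2}\sum_{j\in A}\tilde X_j$, where $\rho=b\sqrt a$. For $A\subset S$, the columns in $A$ have the same law under $Q_{b\one_S}$ and $Q_{b\one_A}$. Hence $E_0(L_S\mid\tilde X_j,\,j\in A)=L_A$, with $L_\emptyset=1$.

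Put $y_j=(\tilde X_j,Y)/\|Y\|$, $T=x+\sqrt{2\log h}$ and $\tilde L_S=L_S\one\{\max_{j\in S}y_j\le T\}$. Under $Q_{b\one_S}$ we have $y_j\sim\CN(x,1-b^2)$ for $j\in S$. Thus
$$
E_0\tilde L_S\ge1-h\Phi(-\sqrt{2\log h})\to1.
$$
Let $A=S\cap S'$. If $A$ is empty, then $E_0\tilde L_S\tilde L_{S'}\le1$. Otherwise put $w=(W_A,Y)/\|Y\|$. Integrating out the columns outside $A$ gives
$$
E_0\tilde L_S\tilde L_{S'}\le E_0\big[L_A^2\one\{w\le\sqrt a\,T\}\big].
$$
Each of the $n-1$ directions orthogonal to $Y$ contributes a factor $(1-\rho^4)^{-1/2}$ to this expectation. The factor of $L_A$ in the direction of $Y$ is at most $(1-\rho^2)^{-1/2}\exp(\sqrt a\,xw-ax^2/2)$. As $\rho^2\le hb^2\to0$, we get
$$
E_0\tilde L_S\tilde L_{S'}\le2e^{n\rho^4}e^{ax^2}\Phi\big(\sqrt a(T-2x)\big)\le2e^{n\rho^4+ag(x)},
\qquad g(x)=x^2-\tfrac12\big(x-\sqrt{2\log h}\big)_+^2.
$$
Here $n\rho^4\le a(nb^2)(hb^2)=a\cdot o(\log p)$. By (\ref{Psi}), $g(\sqrt{\Psi(N,h)})=\log(N/h^2)$. Since $g(x)-x^2/2$ is nondecreasing, it follows that $g(x)\le\log(N/h^2)-(c/4)\log p$.

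For independent uniform $S,S'$ we have $P(|S\cap S'|=a)\le(h^2/N)^a$. The average $\tilde L$ of the $\tilde L_S$ therefore satisfies
$$
E_0\tilde L^2\le1+2\sum_{a\ge1}p^{-ca/5}=1+o(1).
$$
Hence $E_0|\tilde L-1|\to0$. The average $L$ of the $L_S$ satisfies $L\ge\tilde L$ and $E_0L=1$, so $E_0|L-1|\to0$. All bounds are uniform over the values of $Y$ under consideration.
\end{proof}

\subsection{The prior}

We use the following theorem of Bourgain and Tzafriri \cite{BT}, which also follows from the paving theorem of \cite{MSS}.

\smallskip\noindent
{\it For each $\varepsilon>0$ there is $c(\varepsilon)>0$ such that every symmetric $N\times N$ matrix $M$ with zero diagonal has a principal submatrix of order at least $c(\varepsilon)N$ and of norm at most $\varepsilon\|M\|$.}

\smallskip
Fix $\delta\in(0,1/3)$ with $r^2\le(1-3\delta)r^{*2}$. Let $N$ attain the maximum in (\ref{rstar}), and let $A_1,\dots,A_N$ attain $\mu_N$. By (\ref{basic}), $|A_i|\le K^2$ and $\Psi(N,k)=\Lambda\mu_N\ge c\log p$. At least $N/K^2$ of the sets have a common size $m_0$, and we keep only these.

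Let $u_i$ be an eigenvector of $\Sigma_{A_i}$ for its smallest eigenvalue, extended by zeros and scaled so that $\|u_i\|_\Sigma=1$. Then $\|u_i\|^2\ge m_0/\mu_N$. The matrix of the products $(u_i,u_j)_\Sigma$ has unit diagonal. Its norm is at most $K^2$, because the supports are disjoint. By the quoted theorem we can select $N'\ge cN$ of the vectors so that the $p\times N'$ matrix $U$ which they form satisfies
\begin{equation}\label{BTsel}
\|U^\top\Sigma U-I\|\le\delta.
\end{equation}
Put
$$
h=\lfloor k/m_0\rfloor,\qquad b^2=\frac{(1+\delta)\mu_Nr^2}{hm_0},\qquad \theta_S=\frac{b\,U\one_S}{\sqrt{1+\delta}},
$$
where $S$ is a uniformly random subset of $\{1,\dots,N'\}$ of size $h$. Then $\|\theta_S\|_0\le k$ and $\|\theta_S\|\ge r$.

\subsection{Proof of Theorem \ref{TL}}

We have $hb^2\le2Kr^2\to0$ and
$$
nb^2=(1+\delta)\frac{k}{hm_0}\,\frac{r^2}{r^{*2}}\,\Psi(N,k)\le(1-\delta)\Psi(N,k).
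$$
Since $\Psi(N',h)=\Psi(N,k)+o(\log p)$, Lemma \ref{iso} applies in dimension $N'$.

We now turn its data into data from (\ref{model}). Put $M=(1+\delta)^{-1/2}\Sigma U$. By (\ref{BTsel}), $MM^\top\preceq\Sigma$. Keep $Y_i$, and define the $i$th row of $X$ as $M\tilde X^{(i)}$ plus an independent $\CN(0,\Sigma-MM^\top)$ vector. Under $Q_\zeta$, this row has covariance $\Sigma$, and its covariance with $Y_i$ is $M\zeta$. The regression coefficient is thus $\Sigma^{-1}M\zeta$. The transformation sends $Q_0$ to $P_{0,1}$ and $Q_{b\one_S}$ to $P_{\theta_S,\sigma_S}$, where
$$
\sigma_S^2=1-\|\theta_S\|_\Sigma^2\in[1-hb^2,1].
$$
Randomization does not increase total variation. So the distance between $P_{0,1}$ and the mixture of the $P_{\theta_S,\sigma_S}$ tends to zero. As $\theta_S/\sigma_S\in\Theta_k(r)$, we obtain $\gamma^{un}(\Theta_k(r))\to1$.

The Kullback divergence of $P_{\theta_S,\sigma_S}$ from $P_{\theta_S,1}$ is $\frac n2(\sigma_S^2-1-\log\sigma_S^2)=O(nr^4)$, uniformly in $S$. If $nr^4\to0$, we may therefore replace $\sigma_S$ by $1$, and $\gamma(\Theta_k(r))\to1$. \qed

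\subsection{Lower bound in Theorem \ref{pred}}

Run the same construction with $N=p$, $A_i=\{i\}$, $h=k$ and $b^2=(1+\delta)r^2/((1-\delta)k)$. By (\ref{BTsel}), $\|\theta_S\|_\Sigma\ge r$. For $\delta$ small enough, $nb^2\le(1-\delta)\Psi(p,k)$. The rest of the proof is unchanged. \qed

\section{Proofs of the upper bounds}

The tests are invariant under rescaling of $Y$, so we take $\sigma=1$. All estimates are uniform in $\theta$.

\subsection{Preliminaries}

By Bernstein's inequality, with probability tending to one,
$$
\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|=O\big(\sqrt{\log(p)/n_0}\big)=O(k^{-1/4})\le\ell^{-3}.
$$
We condition on rows set aside for which this holds. Then $\Gamma$ and the sets $\CU_\mu$ are deterministic, and
\begin{equation}\label{pilot}
|\Sigma_{jl}|\le2/\ell\ \text{ for nonadjacent }j\ne l,\qquad |\hat\kappa(u)-\kappa(u)|\le1/\ell\ \text{ for }u\in\CU.
\end{equation}
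Adjacent vertices satisfy $|\Sigma_{jl}|\ge1/(2\ell)$, while $\sum_l\Sigma_{jl}^2\le K^2$. So all degrees are at most $D=\lceil4K^2\ell^2\rceil$. By Lemma \ref{count}, each index lies in the support of at most
$$
Q=2^{D\ell}(2\ell^2+1)^\ell=e^{O(\ell^3)}=H^{o(1)}
$$
vectors of $\CU$. In particular $|\CU|\le pQ=p^{1+o(1)}$.

Put $s^2=1+\|\theta\|_\Sigma^2$ and $\Sigma'=\Sigma-\Sigma\theta\theta^\top\Sigma/s^2$, so that $0\prec\Sigma'\preceq\Sigma$. Given $Y$, the rows of $X$ are independent $\CN(Y_i\Sigma\theta/s^2,\Sigma')$. Hence
$$
\frac{Xu}{\|u\|_{\Sigma'}}=\nu_u\frac{Y}{\|Y\|}+g_u,\qquad \nu_u=\frac{\|Y\|\,(u,\theta)_\Sigma}{s^2\|u\|_{\Sigma'}},\qquad g_u\sim\CN(0,I_n).
$$
For $0<t<\sqrt n$ this gives
\begin{equation}\label{exceed}
\pi_u(t):=P_{\theta,1}(y(u)>t\mid Y)=P\Big(|\nu_u+g|>t\sqrt{\chi^2_{n-1}/(n-t^2)}\Big),
\end{equation}
where $g\sim\CN(0,1)$ and $\chi^2_{n-1}$ are independent. The right side increases with $|\nu_u|$, so $\pi_u(t)\ge\pi(t)$. Moreover $\|Y\|^2/s^2\sim\chi_n^2$. Thus, with probability tending to one, for all $u$ at once,
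\begin{equation}\label{d}
|\nu_u|\ge(1-n^{-1/4})\,d(u),\qquad d(u):=\frac{\sqrt n\,|(u,\theta)_\Sigma|}{s\|u\|_\Sigma}.
\end{equation}

\begin{lemma}\label{var}
For all $\theta$, $\mu$ and $t$,
$$
\Var\big(\#\{u\in\CU_\mu:y(u)>t\}\mid Y\big)\le4K^2Q\sum_{u\in\CU_\mu}\pi_u(t).
$$
\end{lemma}

\begin{proof}
We have $\Cov(g_u,g_v)=R_{uv}I_n$ with $R_{uv}=(u,v)_{\Sigma'}/(\|u\|_{\Sigma'}\|v\|_{\Sigma'})$. By Lemma \ref{hermite} it suffices to prove $\|R\|\le4K^2Q$. The Cauchy--Schwarz inequality in each coordinate gives
$$
\Big\|\sum_{u\in\CU}x_u\frac{u}{\|u\|_\Sigma}\Big\|_\Sigma^2\le K^2Q\sum_ux_u^2.
$$
By duality, $\sum_u(u,\theta)^2_\Sigma/\|u\|_\Sigma^2\le K^2Qs^2$. So all but at most $2K^2Q$ vectors satisfy $\|u\|_{\Sigma'}^2\ge\|u\|_\Sigma^2/2$. By the last display, the block of $R$ indexed by the vectors that satisfy this has norm at most $2K^2Q$. The block indexed by the others has trace at most $2K^2Q$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks.
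\end{proof}

\subsection{Type I errors}

Let $\theta=0$. By Lemma \ref{var}, each $HC(\mu,t)$ has mean zero and variance at most $4K^2Q$. Hence $\psi^{HC}$ rejects with probability at most $12K^2Q\ell^2\sqrt{\log p}/H^2\to0$. The families $\CV_{k',m}$ do not depend on $Y$. Conditioning on $X$ and using (\ref{tail}), we see that $\psi^{sc}$ rejects with probability at most $2/p$. This proves Theorem \ref{TU}(i). \qed

\subsection{Power of Higher Criticism}

\begin{lemma}\label{HC}
Suppose that, for some level $\mu$ and some $N\le p$, we have $|\CU_\mu|\le Np^{o(1)}$, and at least $kp^{-o(1)}$ vectors $u\in\CU_\mu$ satisfy $d(u)^2\ge\Psi(N,k)+c\log p$. Then $P_{\theta,1}(\psi^{HC}=1)\to1$.
\end{lemma}

\begin{proof}
We may replace $N$ by $\max(N,k^2)$. Put $x_0=\sqrt{\Psi(N,k)}$ and $t_0=\min(2x_0,\sqrt{2\log N})$. Checking the cases $N\le k^4$ and $N\ge k^4$ separately, we find
\begin{equation}\label{ident}
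0\le t_0-x_0\le\sqrt{2\log k},\qquad ke^{-(t_0-x_0)^2/2}=\big(Ne^{-t_0^2/2}\big)^{1/2}.
\end{equation}
As $x_0^2\le2\log p$, the vectors in the statement satisfy $d(u)\ge x_0+3\eta\sqrt{\log p}$ for a fixed $\eta\in(0,1/2]$. Take $t=\lceil t_0+\eta\sqrt{\log p}\,\rceil$, and condition on a $Y$ for which (\ref{d}) holds. We have $t^2=o(n)$ and $P(\chi^2_{n-1}\le n)\ge1/3$. So for these vectors (\ref{exceed}) gives
$$
\pi_u(t)\ge\pi_1:=\tfrac13\Phi\big(x_0-t_0+\eta\sqrt{\log p}\big)\ge p^{-o(1)}\exp\Big(-\tfrac12\big(t_0-x_0-\eta\sqrt{\log p}\big)_+^2\Big).
$$
By (\ref{tail}), $\pi(t)\le2e^{-t_0^2/2}p^{-\eta^2/2}$. With (\ref{ident}) and $\log k\asymp\log p$, these bounds yield
$$
\pi(t)=o(\pi_1),\qquad k\pi_1\ge p^{c},\qquad k\pi_1\ge p^{\eta^2/4-o(1)}\sqrt{N\pi(t)}.
$$
The numerator of $HC(\mu,t)$ has conditional mean $\Delta=\sum_{u\in\CU_\mu}(\pi_u(t)-\pi(t))$, and all terms of this sum are nonnegative. Consequently
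$$
\Delta\ge p^{-o(1)}k\pi_1\ge p^{c}\big(1+\sqrt{|\CU_\mu|\pi(t)}\big).
$$
By Lemma \ref{var}, its conditional variance is at most $4K^2Q(|\CU_\mu|\pi(t)+\Delta)=o(\Delta^2)$. Since $H=p^{o(1)}$, Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Decomposition of a sparse vector}

The components of the support of a vector will be called its \emph{clusters}.

\begin{lemma}\label{decomp}
Assume {\bf A}. Let $m\ge2$ be an integer and $\eta_m=1/(200m^3)$. Suppose that $|\Sigma_{jl}|\le1/(100m^5)$ for all nonadjacent $j\ne l$. Let $z\in\R^p$ have support $S$, with $|S|\le k$ and $\|z\|^2\le k$. Then there are unions of clusters $\emptyset=V_0\subset V_1\subset\dots\subset V_{i_*}=V$ with $i_*\le2m$, and sets $U_i\subset V_i$, such that the following hold with $W=S\setminus V$.

(a) For each $i<i_*$, all but at most $k/m^2$ clusters in $V_{i+1}$ meet the set
$$V_i\cup\{j:|(\Sigma z_{U_i})_j|\ge\eta_m\}.$$

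(b) Every cluster $A\subset W$ satisfies $|A|+\|z_A\|^2\le2m^2$.

(c) With the sum taken over the clusters in $W$,
$$
\sum_{A\subset W}\Big(|(z_A,z_V)_\Sigma|+|(z_A,z_{W\setminus A})_\Sigma|\Big)\le\frac{13Kk}{\sqrt m}.
$$
\end{lemma}

\begin{proof}
{\it Construction.} Let $V_1$ be the union of the clusters that violate the inequality in (b). There are at most $k/m^2$ of them. Now let $V$ be the last set constructed. Call $(T,U)$ \emph{admissible} if $T$ is a union of at most $k/m^2$ clusters and $U\subset V\cup T$. Put
$$
F(U)=\{j\in S\setminus V:|(\Sigma z_U)_j|\ge\eta_m\}.
$$
If some admissible pair has $\|z_{F(U)}\|^2>k/m$, append two sets to the chain. The first is $V\cup T$. The second is the union of $V\cup T$ and all clusters that meet $F(U)$. Both steps satisfy (a), the second with $U_i=U$. Together they increase $\|z_V\|^2$ by more than $k/m$, so this can happen at most $m-1$ times. When the construction stops, (a) and (b) hold, and
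\begin{equation}\label{stop}
\|z_{F(U)}\|^2\le k/m\quad\text{for every admissible }(T,U).
\end{equation}

{\it Interaction of $W$ with $V$.} Apply (\ref{stop}) to $(\emptyset,V)$. Since $\|z\|_1\le k$ and $\|\Sigma z_V\|\le K\sqrt k$,
\begin{equation}\label{first}
\sum_{j\in W}|z_j|\,|(\Sigma z_V)_j|\le\eta_mk+\frac{Kk}{\sqrt m}.
\end{equation}

{\it Interaction within $W$.} For $j$ in a cluster $A\subset W$, put $w_j=(\Sigma z_{W\setminus A})_j$. The vector $w$ is the image of $z_W$ under the difference of $\Sigma_W$ and its block diagonal part. Both matrices lie between $0$ and $KI$, so $\|w\|\le K\sqrt k$. Let $J=\{j\in W:|w_j|\ge1/m\}$. We show that a small random sample of clusters reveals each $j\in J$ with probability bounded below.

Let $T$ contain each cluster of $W$ independently with probability $q=1/(100m^2)$. Fix $j\in J$, lying in the cluster $A$, and put $Z=(\Sigma z_{T\setminus A})_j$. This is a sum of independent terms, one for each cluster $A'\ne A$ in $W$, and its mean is $\bar Z=qw_j$. No vertex of $A'$ is adjacent to $j$, and $\|z_{A'}\|_1\le m^2$ by (b). Hence each term, before or after centering, is at most $1/(100m^3)=q/m\le|\bar Z|$ in absolute value. With $v=\Var(Z)$ we obtain
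$$
EZ^4\le8\big(\bar Z^4+\bar Z^2v+3v^2\big)\le24(EZ^2)^2.
$$
As $\eta_m=q/(2m)$, the Paley--Zygmund inequality gives
$$
P(|Z|\ge\eta_m)\ge P(Z^2\ge EZ^2/4)\ge3/128.
$$
Also $P(A\subset T)\le1/400$. By Markov's inequality, $T$ has more than $k/m^2$ clusters with probability at most $1/100$. So with probability at least $\frac3{128}-\frac1{400}-\frac1{100}>\frac1{100}$, the pair $(T,T)$ is admissible and $j\in F(T)$.

Multiply by $z_j^2$, sum over $j\in J$ and use (\ref{stop}). This gives $\|z_J\|^2\le100k/m$, and hence
$$
\sum_{j\in W}|z_jw_j|\le\frac km+\|z_J\|\,\|w\|\le\frac km+\frac{10Kk}{\sqrt m}.
$$
Adding (\ref{first}) proves (c).
\end{proof}

\subsection{Type II errors}\label{typeII}

We prove Theorem \ref{TU}(ii). Fix $\delta>0$ with $r^2\ge(1+3\delta)r^{*2}$, and let $\theta\in\Theta_k(r)$. Put
$$
\vartheta=\frac{\sqrt k\,\theta}{\|\theta\|},\qquad a^2=\frac{n\|\theta\|^2}{ks^2},\qquad\text{so that}\quad d(u)=\frac{a\,|(u,\vartheta)_\Sigma|}{\|u\|_\Sigma}.
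$$
We have $s^2\le1+K\|\theta\|^2$, the function $x/(1+Kx)$ increases, and $r^*\to0$. Therefore
\begin{equation}\label{a}
a^2\ge(1+2\delta)\Lambda\ge K^{-1}\varphi^2(\beta)\log p.
\end{equation}
Let $z\in\GG$ be obtained by rounding the coordinates of $\vartheta$ towards zero. Then $\|z\|_0\le k$, $\|z\|^2\le k$ and $\|z-\vartheta\|\le\sqrt k/\ell$.

Fix $\tau>0$ with $(1-4\tau)(1+2\delta)\ge1+\delta$. Then fix an integer $m$ so large that
$$
\frac{14K}{\sqrt m}\le\frac{\tau}{2K},\qquad m\ge\frac{80K^2}{\tau\varphi^2(\beta)}.
$$
By (\ref{pilot}), Lemma \ref{decomp} applies to $z$ for large $p$. The sets that it provides do not depend on $(X,Y)$. For a cluster $A\subset W$, put $e_A=(z_A,\vartheta)_\Sigma-\|z_A\|^2_\Sigma$. Property (c) and the bound $\|z\|\,\|\Sigma(\vartheta-z)\|\le Kk/\ell$ give
\begin{equation}\label{errors}
\big|(z_V,\vartheta)_\Sigma-\|z_V\|_\Sigma^2\big|\le\frac{\tau k}{2K},\qquad\sum_{A\subset W}|e_A|\le\frac{\tau k}{2K}.
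\end{equation}

\paragraph{Case 1: $\|z_V\|^2\ge\tau k$.} We show that the scan with parameters $(k,m)$ rejects.

First we check that $z_V\in\CV_{k,m}$ with probability tending to one. Let $v$ be one of the at most $2m$ vectors $z_{U_i}$, $i<i_*$. Each coordinate of $(G-\Sigma)v$ is an average of $n$ i.i.d. centered products of two Gaussian variables, whose variances are at most $K$ and $Kk$. By Bernstein's inequality, with probability tending to one,
$$
\|(G-\Sigma)v\|_\infty=O\big(\sqrt{k\log(p)/n}\big)\le\eta_m/4.
$$
On this event, $|(\Sigma v)_j|\ge\eta_m$ implies $|(Gv)_j|\ge3\eta_m/4$. The latter implies $|(\Sigma v)_j|\ge\eta_m/2$, which holds for at most $4K^2k/\eta_m^2\le\ell k$ indices. So every $j$ with $|(\Sigma v)_j|\ge\eta_m$ lies in $B(V_i,v)$. By (a), each $V_{i+1}$ is a successor of $V_i$, as required.

Next we bound the size of $\CV_{k,m}$. Let $|V'|\le k$. For $v\in\GG(V')$, the integer vector $\ell v$ has $\ell_1$ norm at most $\ell k$. Thus $|\GG(V')|\le2^k\binom{\ell k+k}{k}\le2^{(\ell+2)k}$. Given $v$, choose one root in each component of a successor of $V'$, inside $B(V',v)$ whenever possible. There are at most $2^{(\ell+1)k}(p+1)^{k/m^2}$ possible sets of roots. By Lemma \ref{count}, each of them corresponds to at most $2^{Dk}$ successors. As $D=o(\log p)$, the set $V'$ has at most $p^{(m^{-2}+o(1))k}$ successors. It follows that $|\CV_{k,m}|\le p^{(2/m+o(1))k}$, and
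$$
2\log\big(p^3|\CV_{k,m}|\big)\le t^2:=5k\log(p)/m.
$$

Finally, $\|z_V\|_\Sigma^2\ge\tau k/K$, so (\ref{errors}) gives $(z_V,\vartheta)_\Sigma\ge\|z_V\|_\Sigma^2/2$. By (\ref{a}) and the choice of $m$,
$$
d(z_V)^2\ge\frac{a^2\tau k}{4K}\ge4t^2.
$$
Since $t\to\infty$ and $t^2=o(n)$, relations (\ref{exceed}) and (\ref{d}) show that $P_{\theta,1}(y(z_V)>t)\to1$.

\paragraph{Case 2: $\|z_V\|^2<\tau k$.} We show that Higher Criticism rejects. Now $\|z_W\|^2\ge(1-2\tau)k$. For a cluster $A\subset W$, put $f_A=\|z_A\|^2-2K|e_A|$. Since $\|z_A\|^2_\Sigma\ge\|z_A\|^2/K$,
\begin{equation}\label{dA}
d(z_A)^2\ge a^2\big(\|z_A\|_\Sigma^2-2|e_A|\big)\ge a^2\kappa(z_A)\frac{f_A}{|A|}.
\end{equation}
By (\ref{errors}), $\sum_Af_A\ge(1-3\tau)k$, and hence $\sum_A\big(f_A-(1-4\tau)|A|\big)\ge\tau k$. By (b), each term is at most $2m^2$. So at least $\tau k/(2m^2)$ clusters have $f_A\ge(1-4\tau)|A|$. For these clusters, (\ref{a}) and (\ref{dA}) give
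\begin{equation}\label{good}
d(z_A)^2\ge(1+\delta)\Lambda\kappa(z_A).
\end{equation}
By (b), they also satisfy $z_A\in\CU$ and $K^{-1}\le\kappa(z_A)\le2Km^2$. There are $\ell^2$ levels. Hence, for some level $\mu$, at least $ck/\ell^2$ of these clusters have $\hat\kappa(z_A)\in(\mu-1/\ell,\mu]$.

Take a maximal family of vectors in $\CU_\mu$ with disjoint supports, and let $N$ be its size. The support of every $u\in\CU_\mu$ meets one of these supports, so $|\CU_\mu|\le N\ell Q=Np^{o(1)}$. A vector $u$ with support $A'$ has $\kappa(u)\ge|A'|\lambda_{\min}(\Sigma_{A'})$. Thus (\ref{pilot}) gives $\mu_N\le\mu+1/\ell\le\kappa(z_A)+3/\ell$ for each selected cluster $A$. By the definition of $\Lambda$ we have $\Psi(N,k)\le\Lambda\mu_N$. Together with (\ref{good}), this yields
$$
d(z_A)^2-\Psi(N,k)\ge\Lambda\Big(\frac\delta K-\frac3\ell\Big)\ge c\log p.
$$
Lemma \ref{HC} applies, and Theorem \ref{TU} is proved. \qed

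\subsection{Upper bound in Theorem \ref{pred}}

Keep the notation of Section \ref{typeII}, and put $\lambda=\|\vartheta\|^2_\Sigma/k\in[K^{-1},K]$. In place of (\ref{a}) we now have, for some fixed $\delta>0$,
$$
a^2\lambda=\frac{n\|\theta\|_\Sigma^2}{ks^2}\ge(1+2\delta)\Psi(p,k).
$$
In particular $a^2\ge K^{-1}\varphi^2(\beta)\log p$, which is all that Case 1 uses.

In Case 2, put $f_A=\|z_A\|^2_\Sigma-2|e_A|$ and $\tau'=4K^2\sqrt\tau$. We take $\tau$ so small that $(1-2\tau')(1+2\delta)\ge1+\delta$. Since $\|\vartheta-z_W\|\le2\sqrt{\tau k}$, relation (\ref{errors}) gives
$$
\sum_Af_A\ge(z_W,\vartheta)_\Sigma-3\sum_A|e_A|\ge(1-\tau')\lambda k.
$$
There are at most $k$ clusters, and $f_A\le2Km^2$. So at least $ck$ clusters have $f_A\ge(1-2\tau')\lambda$. By the first inequality in (\ref{dA}), they satisfy $d(z_A)^2\ge(1+\delta)\Psi(p,k)$. Apply Lemma \ref{HC} with $\mu=\ell$ and $N=p$. \qed

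\subsection{Proof of Proposition \ref{poly}}

Forming $\hat\Sigma$ takes $O(np^2)$ operations. As $|\CU|\le p^{1+o(1)}$, the remaining work takes $np^{1+o(1)}$ operations.

By {\bf B} and (\ref{pilot}), the matrix of the values $|\Sigma_{jl}|$ at nonadjacent pairs $j\ne l$ has row sums $o(1)$, and hence norm $o(1)$. So (b) and (c) of Lemma \ref{decomp} already hold for $V=V_1$, which has at most $k/m^2$ clusters. We use this $V$ in Section \ref{typeII}. Case 2 is unchanged.

In Case 1 we have $(z_V,\vartheta)_\Sigma\ge\tau k/(2K)$, so $\|(\Sigma\vartheta)_V\|^2\ge\tau^2k/(4K^2)$. Each cluster $A$ is the range of a walk with at most $2|A|$ vertices. Cutting these walks into pieces, we cover $V$ by at most $3k/m^2$ connected sets of size at most $m^2$. One of them, say $A'$, satisfies $\|(\Sigma\vartheta)_{A'}\|\ge\tau m/(4K)$.

Choose $u\in\GG$ with support exactly $A'$, within distance $m/\ell$ of the unit vector parallel to $(\Sigma\vartheta)_{A'}$. Then $u\in\CU_\ell$, and
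$$
d(u)\ge\frac{a\tau m}{5K^{3/2}}\ge4\sqrt{\log p}
$$
if $m$ was chosen large enough. Put $t=\lfloor3\sqrt{\log p}\rfloor$. By (\ref{exceed}) and (\ref{d}), $y(u)>t$ with probability tending to one. Since $|\CU_\ell|\pi(t)\le p^{-3}$, this event implies $HC(\ell,t)>H$. \qed

\subsection{Proof of Corollary \ref{fixed}}

In both models there is a sufficient statistic $Z\sim\CN(\Sigma\zeta,\Sigma)$. In the first, $Z=X^\top Y/\sqrt n$ and $\zeta=\sqrt n\,\theta$. In the second, $Z$ is $\Sigma$ times the observation and $\zeta=\theta$. We must show that the boundary for $\|\zeta\|$ is $\sqrt{k\Lambda}$. Alternatives with $\|\zeta\|>p$ are detected by the test $\one\{Z^\top\Sigma^{-1}Z>2p\}$, so we consider $\|\zeta\|\le p$.

Put $n'=p^{10}$. Draw $Y'\sim\CN(0,I_{n'})$ and an $n'\times p$ matrix $X^\circ$ with i.i.d. $\CN(0,\Sigma)$ rows, independently of each other and of $Z$. Set $e=Y'/\|Y'\|$ and $X'=eZ^\top+(I-ee^\top)X^\circ$. As $Z=X'^\top e$, observing $(X',Y')$ is equivalent to observing $Z$. Given $Y'$, the rows of $X'$ are independent $\CN(e_i\Sigma\zeta,\Sigma)$.

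Compare this law with model (\ref{model}) for sample size $n'$, $\sigma=1$ and coefficient $\theta'=\zeta/\sqrt{n'}$. The variance of the response and the conditional covariance $\Sigma'$ contribute $O(n'\|\theta'\|^4)$ to the Kullback divergence. The conditional means contribute $O(\|\zeta\|^2(1/n'+\|\theta'\|^4))$. The total is $O(p^4/n')\to0$. So Theorems \ref{TL} and \ref{TU}, applied with sample size $n'$, transfer to $Z$. For the lower bound, note that $k\log p=o(\sqrt{n'})$ and that our prior has $n'\|\theta_S\|^2=O(k\log p)\le p^2$. \qed

\section{Appendix: Technical results}

\subsection{Functions of correlated Gaussian vectors}

\begin{lemma}\label{hermite}
Let $(g_u)$ be a finite family of centered, jointly Gaussian vectors in $\R^n$ with $\Cov(g_u,g_v)=R_{uv}I_n$ and $R_{uu}=1$. For bounded measurable functions $f_u$,
$$
\Var\Big(\sum_uf_u(g_u)\Big)\le\|R\|\sum_u\Var\big(f_u(g_u)\big).
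$$
\end{lemma}

\begin{proof}
This is a standard consequence of Mehler's formula. Let $\hat f_u(\alpha)$ be the coefficients of $f_u$ in the orthonormal Hermite basis. The left side equals $\sum_{\alpha\ne0}\sum_{u,v}R_{uv}^{|\alpha|}\hat f_u(\alpha)\hat f_v(\alpha)$. By Schur's product theorem, the entrywise powers of $R$ satisfy
$$
\|R\|I-R^{\circ j}=(\|R\|I-R)\circ R^{\circ(j-1)}\succeq0,\qquad j\ge1.
$$
Parseval's identity gives the claim.
\end{proof}

\subsection{Counting rooted sets}

\begin{lemma}\label{count}
Let $T$ be a set of vertices in a graph with degrees at most $D$. There are at most $2^{Dj}$ sets $V\supset T$ with $|V|\le j$ all of whose components meet $T$.
\end{lemma}

\begin{proof}
Explore $V$ by breadth-first search from $T$, in a fixed order. At each visited vertex, record in $D$ bits which of its neighbors belong to $V$. The record, padded with zeros to length $Dj$, determines $V$.
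\end{proof}

\subsection{The autoregressive design}\label{AR}

Let $\Sigma_{jl}=\rho^{|j-l|}$ with $|\rho|<1$. Changing the sign of every other covariate if necessary, we may assume $\rho\ge0$. The quantity $|A|\lambda_{\min}(\Sigma_A)$ equals $1$ for singletons, and its minimum over pairs is $2(1-\rho)$. The spectrum of $\Sigma$ lies between $(1-\rho)/(1+\rho)$ and its reciprocal. So {\bf A} holds, and sets with $|A|\ge4$ give at least $2(1-\rho)$.

Let $|A|=3$. By the Markov property, $\Sigma_A^{-1}$ is tridiagonal. The absolute values of its entries increase with the two correlations between consecutive elements of $A$. They are therefore bounded by the entries of
$$
\frac1{1-\rho^2}\begin{pmatrix}1&\rho&0\\ \rho&1+\rho^2&\rho\\ 0&\rho&1\end{pmatrix}.
$$
The Schur test with the vector $(1,2,1)$ bounds the norm of this matrix by $(1+2\rho)/(1-\rho^2)\le3/(2(1-\rho))$. Thus $3\lambda_{\min}(\Sigma_A)\ge2(1-\rho)$, and $\mu_\infty=\min\{1,2(1-\rho)\}$.

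\end{document}
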